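# Nonlinear closed-loop equilibrium strategies for mean-field stochastic linear quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-inconsistent mean-field stochastic linear quadratic problems with bounded deterministic coefficients. T. Wang characterized their linear closed-loop equilibrium strategies by a Riccati system. We extend his characterization to nonlinear feedbacks that are Lipschitz and $C^3$ in the state, with polynomially growing derivatives, and ask whether the Riccati system describes all equilibria. For a scalar state, an equilibrium satisfying the second-order condition uniformly strictly is linear and is the only equilibrium. In higher dimension, the same holds among equilibria whose noise covariance has comparable eigenvalues. Without that restriction it fails: in every dimension $n\ge2$ we construct a problem with smooth time-dependent coefficients and positive definite weights that has exactly one linear equilibrium and a continuum of smooth nonlinear ones.

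**Keywords.** Mean-field linear quadratic problems, time inconsistency, nonlinear closed-loop equilibrium strategies, Riccati system, non-uniqueness.

**AMS Mathematics subject classification.** 93E20, 49N10, 49N70.

## 1. Introduction

Fix $T>0$ and a $d$-dimensional Wiener process $W$ on a complete probability space. Let $\mathscr U[t,T]$ be the space of square integrable $\mathbb R^m$-valued processes on $[t,T]$ that are progressively measurable for the filtration of $W(\cdot)-W(t)$. For $(t,x)\in[0,T]\times\mathbb R^n$ and $u\in\mathscr U[t,T]$, consider

$$
\begin{cases}dX=(AX+\widetilde A\,\mathbb E_tX+Bu+\widetilde B\,\mathbb E_tu)\,ds+\displaystyle\sum_{j=1}^d(C_jX+\widetilde C_j\mathbb E_tX+D_ju+\widetilde D_j\mathbb E_tu)\,dW_j,\\ X(t)=x,\end{cases}\tag{1.1}
$$

with the cost

$$
J(t,x;u)=\mathbb E_t\Big\{\int_t^T\big(\ell^0(X,u)+\widetilde\ell(\mathbb E_tX,\mathbb E_tu)\big)ds+\tfrac12G[X(T)]+\tfrac12\widetilde G[\mathbb E_tX(T)]\Big\}.\tag{1.2}
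$$

Here $U[x]:=\langle Ux,x\rangle$ and $2\ell^0(x,u):=Q[x]+2\langle Sx,u\rangle+R[u]$, and $\widetilde\ell$ is defined likewise from $\widetilde Q,\widetilde S,\widetilde R$. The symbol $\mathbb E_t$ denotes conditional expectation given the past at time $t$. Our coefficients and initial states are deterministic, so it agrees with $\mathbb E$ in these formulas.

**Problem (MF-SLQ).** Given $(t,x)$, minimize $J(t,x;\cdot)$ over $\mathscr U[t,T]$.

The means are recomputed at each initial time, so the problem is time-inconsistent and one looks for equilibria. Yong [15] constructed linear closed-loop equilibria as limits of multi-person games; see [13] for later work. T. Wang [14] defined closed-loop equilibrium strategies (CLESs) by spike variations. For $d=1$, his main theorem characterizes the *linear* CLESs by a first-order condition, a second-order condition and a system of four matrix equations. He listed solvability of that system and uniqueness of CLESs as open topics.

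For open-loop equilibria, Hu, Jin and Zhou [7] proved uniqueness among all admissible controls for a class of scalar problems. The closed-loop counterpart asks for uniqueness among nonlinear feedbacks. Such feedbacks have been studied through extended HJB systems [1, 6, 9], and in models where the law is part of the state [12]. Recently Lü, Ma and H. Wang [10, 11] proved global uniqueness theorems when the inconsistency comes from dependence on the initial time. Their costs are linear in the law of the state and do not cover (1.2).

We work with feedbacks that are Lipschitz and $C^3$ in the state, with polynomially growing derivatives. The results are as follows.

- The first-order and second-order conditions of [14] extend to necessary and sufficient conditions for nonlinear CLESs, without convexity or ellipticity (Theorem 2.1).
- For $n=1$, a CLES satisfying the second-order condition uniformly strictly is linear, and no other CLES exists. For general $n$ this holds among CLESs whose noise covariance has comparable eigenvalues (Theorem 2.2). The noise may be controlled and may vanish. Under standard sign conditions, a scalar problem has exactly one CLES (Corollary 2.1).
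- For each $n\ge2$ there is a problem with smooth time-dependent coefficients and positive definite weights whose Riccati system is uniquely solvable, but which has a continuum of smooth nonlinear CLESs (Theorem 2.3).

Section 2 states these results and compares them with earlier work. Section 3 contains the proofs, and Section 4 some remaining questions.

## 2. Preliminary notations and main results

**(H1)** All coefficients in (1.1) and (1.2) are deterministic, measurable and bounded. The matrices $Q,\widetilde Q,R,\widetilde R,G,\widetilde G$ are symmetric.

As in [14], put $\mathscr A:=A+\widetilde A$, and define $\mathscr B,\mathscr C,\mathscr D,\mathscr Q,\mathscr S,\mathscr R,\mathscr G$ likewise. We suppress the noise index $j$. A product of two indexed factors is summed over $j$, so that $C^\top PD=\sum_jC_j^\top PD_j$. We write $\langle x\rangle:=(1+|x|^2)^{1/2}$, and $\nabla$ is differentiation in $x$.

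**Definition 2.1.** A *strategy* is a Borel map $\psi:[0,T]\times\mathbb R^n\to\mathbb R^m$, of class $C^3$ in $x$, such that for some $k_0\geq0$ and some $\gamma\in L^2(0,T)$ with $\gamma\ge1$,

$$
|\psi(t,0)|+|\nabla\psi(t,x)|\le\gamma(t),\qquad|\nabla^2\psi(t,x)|+|\nabla^3\psi(t,x)|\le\gamma(t)\langle x\rangle^{k_0}.\tag{2.1}
$$

Strategies that agree for almost every $t$ are identified. A strategy is *linear* if $\psi(t,x)=\Theta(t)x$. Every $\Theta\in L^2(0,T;\mathbb R^{m\times n})$ is allowed.

Following [14], a strategy acts through an auxiliary state. Put $b:=\mathscr Ax+\mathscr B\psi$ and $\sigma:=\mathscr Cx+\mathscr D\psi$, and define

$$
d\mathscr X^{t,x}=b(s,\mathscr X^{t,x})ds+\sigma(s,\mathscr X^{t,x})dW,\quad\mathscr X^{t,x}(t)=x,\qquad u^{t,x}(s):=\psi(s,\mathscr X^{t,x}(s)).\tag{2.2}
$$

The *value* of $\psi$ is $V(t,x)=V^\psi(t,x):=J(t,x;u^{t,x})$.

**Definition 2.2.** A strategy $\psi$ is a *CLES* if, for almost every $t$,

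$$
\liminf_{\varepsilon\downarrow0}\frac{V^{\psi+vI_{[t,t+\varepsilon]}}(t,x)-V^\psi(t,x)}{\varepsilon}\ge0\qquad\text{for all }x\in\mathbb R^n,\ v\in\mathbb R^m.\tag{2.3}
$$

Let $J^0$ be the cost obtained by deleting all coefficients with a tilde from both (1.1) and (1.2). Let $\nabla_au^{t,x}$ be the derivative of $x\mapsto u^{t,x}\in\mathscr U[t,T]$ in the direction $a$. Define symmetric matrices by

$$
\Gamma(t,x)[a]:=2J^0(t,a;\nabla_au^{t,x})-2J(t,a;\nabla_au^{t,x}),\qquad H:=\nabla^2V+\Gamma,\tag{2.4}
$$

and put

$$
\mathscr F:=\mathscr R\psi+\mathscr Sx+\mathscr B^\top\nabla V+\mathscr D^\top H\sigma,\qquad\mathscr K:=\mathscr R+\mathscr D^\top H\mathscr D.
$$

The existence of these derivatives is shown in Section 3.

**Theorem 2.1.** *Suppose (H1) holds. A strategy $\psi$ is a CLES if and only if*

$$
\mathscr F(t,x)=0,\qquad\mathscr K(t,x)\ge0\qquad\text{for a.e. }t\text{ and all }x.\tag{2.5}
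$$

*If (2.5) holds and either $\psi$ is linear or $\gamma$ is bounded, then (2.3) holds for every $t\in[0,T)$.*

For a linear strategy write $\mathscr A_\Theta:=\mathscr A+\mathscr B\Theta$, and similarly $\widetilde A_\Theta,\mathscr C_\Theta,\widetilde C_\Theta$. Write $\{Z\}:=Z+Z^\top$ and $Q_\Theta:=Q+\{S^\top\Theta\}+\Theta^\top R\Theta$, and similarly $\mathscr Q_\Theta$. Lemma 3.1 below gives $V=\frac12U_1[x]$ and $H=U_2$, where

$$
\begin{cases}
-\dot U_1=\{U_1\mathscr A_\Theta\}+\mathscr C_\Theta^\top U_2\mathscr C_\Theta+\mathscr Q_\Theta,\\
-\dot U_2=\{U_2\mathscr A_\Theta-\widetilde A_\Theta^\top U_3-\widetilde C_\Theta^\top U_3\mathscr C_\Theta\}+\mathscr C_\Theta^\top U_2\mathscr C_\Theta+\widetilde C_\Theta^\top P\widetilde C_\Theta+Q_\Theta,\\
-\dot U_3=A^\top U_3+U_3\mathscr A_\Theta+C^\top U_3\mathscr C_\Theta-C^\top P\widetilde C_\Theta-P\widetilde A_\Theta+Q+S^\top\Theta,\\
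-\dot P=\{PA\}+C^\top PC+Q,\\
U_1(T)=\mathscr G,\qquad U_2(T)=U_3(T)=P(T)=G.
\end{cases}\tag{2.6}
$$

Thus (2.5) becomes

$$
(\mathscr R+\mathscr D^\top U_2\mathscr D)\Theta+\mathscr S+\mathscr B^\top U_1+\mathscr D^\top U_2\mathscr C=0,\qquad\mathscr R+\mathscr D^\top U_2\mathscr D\ge0.\tag{2.7}
$$

**Definition 2.3.** A CLES is *regular* if $\mathscr K(t,0)\ge\delta I$ a.e. for some $\delta>0$. A strategy is *balanced* if, for some $\kappa>0$,

$$
\sum_j\langle\sigma_j(t,x),a\rangle^2\ge\kappa|a|^2\sum_j|\sigma_j(t,x)|^2\qquad\text{for a.e. }t\text{ and all }x,a\in\mathbb R^n.\tag{2.8}
$$

Condition (2.8) allows $\sigma$ to vanish on any set. When $n=1$, every strategy is balanced.

**Theorem 2.2.** *Suppose (H1) holds.*

*(i) Every regular balanced CLES is linear.*

*(ii) If a regular linear CLES exists, then every balanced CLES equals it.*

*In particular, when $n=1$, a regular CLES is linear and is the only CLES.*

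Regularity cannot simply be omitted, since every strategy is a CLES for the zero cost. The following sign conditions provide a regular linear CLES. They allow $R=0$.

**(H2)** $G\ge0$, $\mathscr G\ge0$, the forms $\ell^0$ and $\ell:=\ell^0+\widetilde\ell$ are nonnegative, and $\mathscr R\ge\delta I$ for some $\delta>0$.

**Corollary 2.1.** *Under (H1) and (H2) there is exactly one linear CLES, and it is regular. It is the only CLES in each of the following cases:*

*(a) $n=1$;*

*(b) $\mathscr D=0$, the $\mathscr C_j$ are constant, and $\mathscr C_1x,\dots,\mathscr C_dx$ span $\mathbb R^n$ for every $x\ne0$.*

Case (a) does not extend to any higher dimension.

**Theorem 2.3.** *Let $n\ge2$ and $T>0$. There is a Problem (MF-SLQ) with $m=d=1$, coefficients in $C^\infty[0,T]$, $D=0$, no mean-field coefficient other than $\widetilde G$, and*

$$
G\ge I,\qquad\mathscr G\ge I,\qquad\begin{pmatrix}Q&S^\top\\S&R\end{pmatrix}\ge\tfrac12I,
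$$

*with the following properties. Its only linear CLES is $\psi=0$. It has a continuum of nonlinear regular CLESs in $C_b^\infty([0,T]\times\mathbb R^n)$, whose values $V(0,\cdot)$ are pairwise different.*

### I. Nonlinear strategies vs linear strategies

For $d=1$, (2.6) and (2.7) are the conditions of [14, Theorem 2.1], where $P$ is called $U_4$. So Definition 2.2 agrees with the definition in [14] on linear strategies, and Theorem 2.1 contains that characterization. Theorems 2.2 and 2.3 address whether the Riccati system finds every equilibrium.

The first assertion of Corollary 2.1 is the analogue for (2.6) of Yong's solvability theorem [15] for his different system. We include it to make the uniqueness statement unconditional.

### II. Comparisons with equilibrium HJB equations

When (1.1) has no mean-field terms, Theorem 2.1 is a form of the extended HJB characterization of [1, 6, 9]. The additional point here is the conditional mean in the dynamics, which (2.4) accounts for.

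Uniqueness in [10] assumes uniform ellipticity. In [11, Theorem 1.7] the covariance is comparable to a scalar function times the identity, which resembles (2.8). The paper [11] also gives non-uniqueness examples with bounded data and non-exponential discounting. In Theorem 2.3 the dynamics are linear, the cost is strictly convex and quadratic, and there is no discounting.

The construction behind Theorem 2.3 lets a quadratic term carry a perturbation from infinitely small scales to a finite scale. Such inverse cascades were used for other equations by Christ [3], Coiculescu and Palasek [4], and Cheskidov, Dai and Palasek [2]. Smooth coefficients assembled on accumulating time intervals are a classical device for ill-posed Cauchy problems; see [5]. We borrow these two ideas but use no result of those papers.

## 3. Proofs of the main results

Below, $K$ and $c$ are positive constants that may change from line to line. For a strategy $\psi$, let $\mathcal Lg:=\nabla g\,b+\frac12\nabla^2g[\sigma]$.

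Let $\mathcal P^k$ be the class of functions $g(t,x)$ with two properties. The $x$-derivatives up to order $k$ are jointly continuous and polynomially bounded. Moreover, $g$ is absolutely continuous in $t$ with $|g_t|\le K\gamma^2\langle x\rangle^K$. Differential equations are understood in time-integrated form.

We use the following standard facts for equations whose coefficients obey bounds of type (2.1). The time change $t\mapsto\int_0^t\gamma^2$ reduces them to the case of bounded $\gamma$; see [8, Chapter 2]. The solution is three times differentiable in $x$ in every $L^q$, $q<\infty$. Its first derivative has bounded moments, and the higher ones have polynomially bounded moments.

Let $k\in\{2,3\}$. Suppose $f_0$ and $f(r,\cdot)$ are $C^k$, with derivatives up to order $k$ bounded by $K\langle x\rangle^K$ and $K\gamma(r)^2\langle x\rangle^K$ respectively. Then

$$
g(t,x)=\mathbb E\Big[f_0(\mathscr X^{t,x}(s))+\int_t^sf(r,\mathscr X^{t,x}(r))dr\Big]
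$$

lies in $\mathcal P^k$, with bounds uniform in $s$. It is the unique solution in $\mathcal P^2$ of the Kolmogorov equation $g_t+\mathcal Lg+f=0$, $g(s)=f_0$. Continuity of the coefficients in time is not needed. Indeed, the Markov property and Itô's formula give

$$
g(t,x)-g(t',x)=\mathbb E\int_t^{t'}\big(\mathcal L_rg(t',\cdot)+f(r,\cdot)\big)(\mathscr X^{t,x}(r))\,dr,
$$

and one sums over partitions with mesh tending to zero.

### I. An equation for the value of a strategy

Put $\Lambda:=PB+C^\top PD+S^\top$. For $u\in\mathscr U[t,T]$ let $(\eta,\zeta)$ solve

$$
d\eta=-(A^\top\eta+C^\top\zeta+\Lambda u)ds+\zeta\,dW,\qquad\eta(T)=0.
$$

Define the bounded quadratic form

$$
\begin{aligned}M[(x,u,\eta,\zeta)]:={}&2\widetilde\ell(x,u)+2\langle Px+\eta,\widetilde Ax+\widetilde Bu\rangle\\&+\big\langle P\big((C+\mathscr C)x+(D+\mathscr D)u\big)+2\zeta,\ \widetilde Cx+\widetilde Du\big\rangle .\end{aligned}
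$$

Note that $M$ has no term quadratic in $\zeta$.

Apply Itô's formula to $P[X]+2\langle\eta,X\rangle$, for (1.1) with and without its mean-field terms. This gives

$$
2J^0(t,x;u)=P(t)[x]+2\langle\eta(t),x\rangle+\mathbb E\int_t^T\big((R+D^\top PD)[u]+2\langle\eta,Bu\rangle+2\langle\zeta,Du\rangle\big)ds,\tag{3.1}
$$

$$
2J(t,x;u)-2J^0(t,x;u)=\int_t^TM[\mathbb E(X,u,\eta,\zeta)]\,ds+\widetilde G[\mathbb EX(T)].\tag{3.2}
$$

Now take $u=u^{t,x}$. Then $\mathbb EX=\mathbb E\mathscr X^{t,x}$, because both solve the same ODE. Let $\xi$ solve $d\xi=A\xi\,ds+C\xi\,dW$ with $\xi(t)=a$, and define $\phi$ by

$$
\langle\phi(t,x),a\rangle:=\mathbb E\int_t^T\langle\Lambda u^{t,x},\xi\rangle\,ds.
$$

The gradient $\nabla\phi$ is bounded. The Kolmogorov equation for the pair $(\mathscr X,\xi)$ shows that $\phi\in\mathcal P^3$ and

$$
\phi_t+\mathcal L\phi+A^\top\phi+C^\top\nabla\phi\,\sigma+\Lambda\psi=0,\qquad\phi(T)=0.\tag{3.3}
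$$

By Itô's formula, $(\eta,\zeta)(s)=(\phi,\nabla\phi\,\sigma)(s,\mathscr X^{t,x}(s))$. Set

$$
\chi:=(x,\psi,\phi,\nabla\phi\,\sigma),\qquad\bar\chi^s(t,x):=\mathbb E\chi(s,\mathscr X^{t,x}(s)),\qquad\bar X(t,x):=\mathbb E\mathscr X^{t,x}(T).
$$

**Lemma 3.1.** *For every strategy, $V\in\mathcal P^2$, the matrix $\Gamma$ is continuous and polynomially bounded, and*

$$
\Gamma(t,x)[a]=-\int_t^TM(s)[\nabla_a\bar\chi^s(t,x)]\,ds-\widetilde G[\nabla_a\bar X(t,x)],\tag{3.4}
$$

$$
V_t+\mathcal LV+\ell(x,\psi)+\tfrac12\Gamma[\sigma]=0,\qquad V(T,x)=\tfrac12\mathscr G[x].\tag{3.5}
$$

*If $\psi=\Theta x$, then $V=\frac12U_1[x]$, $H=U_2$ and $\phi=(U_3-P)x$.*

*Proof.* The means in (3.2), taken in $L^2(t,T)$ and $\mathbb R^n$, are bounded linear functions of $(x,u)$. For the pair $(a,\nabla_au^{t,x})$ they therefore equal $\nabla_a\bar\chi^s$ and $\nabla_a\bar X$. This proves (3.4).

The functions $\bar\chi^s/\gamma(s)$ are bounded in $\mathcal P^2$ uniformly in $s$. Together with (3.1), (3.2) and $\gamma\in L^2$, this gives the stated regularity.

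Let $V^0(t,x):=J^0(t,x;u^{t,x})$ and $\zeta=\nabla\phi\,\sigma$. Applying $\partial_t+\mathcal L$ to the three terms of (3.1) gives, respectively,

$$
\begin{gathered}\dot P[x]+2\langle Px,b\rangle+P[\sigma],\\-2\langle A^\top\phi+C^\top\zeta+\Lambda\psi,x\rangle+2\langle\phi,b\rangle+2\langle\zeta,\sigma\rangle,\\-(R+D^\top PD)[\psi]-2\langle\phi,B\psi\rangle-2\langle\zeta,D\psi\rangle.\end{gathered}
$$

Adding them, we obtain

$$
(\partial_t+\mathcal L)V^0=-\ell(x,\psi)+\tfrac12M[\chi].\tag{3.6}
$$

The operator $\partial_t+\mathcal L$ annihilates $\bar\chi^s$ and $\bar X$. Hence (3.2), (3.4) and Fubini's theorem yield

$$
(\partial_t+\mathcal L)(V-V^0)=-\tfrac12M[\chi]-\tfrac12\Gamma[\sigma].
$$

This proves (3.5).

If $\psi=\Theta x$, then $u^{t,x}$ is linear in $x$. We may therefore define $U_1,U_2,U_3$ by $2V=U_1[x]$, $2V^0=U_2[x]$ and $\phi=(U_3-P)x$. Since $\nabla_au^{t,x}=u^{t,a}$, (2.4) gives $\Gamma=U_2-U_1$. Equations (3.5), (3.6) and (3.3) are then the first three equations of (2.6). ∎

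**Lemma 3.2.** *Let $\psi,\psi'$ be strategies and $w:=\psi'-\psi$. With primes marking the objects of $\psi'$,*

$$
(\partial_t+\mathcal L')(V'-V)+\langle\mathscr F,w\rangle+\tfrac12\mathscr K[w]+\tfrac12(\Gamma'-\Gamma)[\sigma']=0.\tag{3.7}
$$

*Proof.* The function

$$
\mathbb H(u):=\ell(x,u)+\langle\nabla V,\mathscr Ax+\mathscr Bu\rangle+\tfrac12H[\mathscr Cx+\mathscr Du]
$$

is quadratic in $u$, with gradient $\mathscr F$ at $u=\psi$ and Hessian $\mathscr K$. By (3.5), $V_t=-\mathbb H(\psi)$. Thus

$$
(\partial_t+\mathcal L')V=\mathbb H(\psi')-\mathbb H(\psi)-\ell(x,\psi')-\tfrac12\Gamma[\sigma'].
$$

Subtract this from (3.5) for $\psi'$. ∎

### II. Proof of Theorem 2.1

Fix $t,x,v$ and take $\psi'=\psi+vI_{[t,t+\varepsilon]}$. Start both strategies from a common pair $(s,y)$. The states differ by at most $K\sqrt\varepsilon$ in every $L^q$. By (2.1) and Gronwall's inequality for the first variations, the control derivatives in a unit direction differ by at most $K\sqrt\varepsilon\langle y\rangle^K$ in $\mathscr U[s,T]$. Since $J$ and $J^0$ are bounded quadratic forms, (2.4) gives

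$$
|\Gamma'-\Gamma|(s,y)\le K\sqrt\varepsilon\langle y\rangle^K.
$$

If $\psi$ is linear, the control derivatives coincide, so $\Gamma'=\Gamma$.

We have $V'=V$ at time $t+\varepsilon$. Thus (3.7) and Itô's formula give

$$
V'(t,x)-V(t,x)=\mathbb E\int_t^{t+\varepsilon}\big(\langle\mathscr F,v\rangle+\tfrac12\mathscr K[v]\big)(s,\mathscr X'(s))\,ds+\mathcal E,\qquad|\mathcal E|\le K\sqrt\varepsilon\int_t^{t+\varepsilon}\gamma^2ds.\tag{3.8}
$$

The error is $o(\varepsilon)$ at each Lebesgue point of $\gamma^2$, and at every $t$ if $\gamma$ is bounded. It vanishes if $\psi$ is linear. This proves sufficiency and the last assertion.

For necessity, use (2.1) and the continuity and polynomial growth of $\nabla V$ and $H$. They give

$$
\mathbb E\big|(\mathscr F,\mathscr K)(s,\mathscr X'(s))-(\mathscr F,\mathscr K)(s,x)\big|\le\gamma(s)\,o(1)
$$

uniformly in $s\in[t,t+\varepsilon]$.

Let $t$ satisfy (2.3) and be a Lebesgue point of $\gamma^2$ and of $(\mathscr F,\mathscr K)(\cdot,x)$ for every $x\in\mathbb Q^n$. Almost every $t$ qualifies. By (3.8),

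$$
\langle\mathscr F(t,x),v\rangle+\tfrac12\mathscr K(t,x)[v]\ge0
$$

for all $v$ and all rational $x$. By continuity it holds for all $x$, which is (2.5). ∎

### III. Proofs of Theorem 2.2 and Corollary 2.1

**Lemma 3.3.** *Let $\psi$ be a balanced CLES, $\psi^*=\Theta x$ a linear strategy, and $0\le t_0<t_1\le T$. Suppose that $\psi=\psi^*$ on $(t_1,T]$, and that $\mathscr F^*=0$ and $\mathscr K^*\ge\delta I$ a.e. on $(t_0,t_1)$, with $\delta>0$. Then $\psi=\psi^*$ on $(t,t_1)$ for some $t<t_1$.*

*Proof.* Let $\gamma$ serve for both strategies. The symbols $b,\sigma,\mathcal L$ refer to $\psi$. Put

$$
w:=\psi-\psi^*,\qquad y:=V-V^*,\qquad\Xi:=\Gamma-\Gamma^*.
$$

Let $\rho:=\langle x\rangle^{-k}$, with $k$ large enough to justify all integrations by parts below. Let $\|\cdot\|$ be the norm of $L^2(\rho\,dx)$, and put $\|g\|_\sigma:=\||\sigma|g\|$. We will use

$$
|b|+|\sigma|\le K\gamma\langle x\rangle,\qquad|\nabla b|+|\nabla\sigma|+|\nabla w|\le K\gamma,\qquad|\nabla\rho|\le K\rho/\langle x\rangle.
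$$

For $t\in(t_0,t_1)$ set

$$
\mathcal W:=\Big(\int_t^{t_1}\|w\|^2dr\Big)^{1/2}<\infty,\qquad\omega:=\Big(\int_t^{t_1}\gamma^2dr\Big)^{1/2}\ge\sqrt{t_1-t}.
$$

We show that $\mathcal W\le K\omega\mathcal W$ with $K$ independent of $t$. Since $\omega\to0$ as $t\uparrow t_1$, this proves the lemma.

*Step 1. Energy inequalities.* Integration by parts gives

$$
\int g\,\mathcal Lg\,\rho\,dx\le-\tfrac12\sum_j\|\nabla g\,\sigma_j\|^2+K\gamma\|g\|\|\nabla g\|_\sigma+K\gamma\|g\|^2.
$$

By (2.8) and Young's inequality,

$$
\int g\,\mathcal Lg\,\rho\,dx\le-c\|\nabla g\|_\sigma^2+K\gamma^2\|g\|^2.\tag{3.9}
$$

Apply (3.9) to the components of $\nabla g$ and use $|\nabla\mathcal Lg-\mathcal L\nabla g|\le K\gamma(|\nabla g|+|\sigma||\nabla^2g|)$. We obtain

$$
-\int\mathcal Lg\,\operatorname{div}(\rho\nabla g)\,dx\le-c\|\nabla^2g\|_\sigma^2+K\gamma^2\|\nabla g\|^2.\tag{3.10}
$$

Only two derivatives of $g$ occur in (3.10), so it extends from $C^3$ to $C^2$ by mollification.

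Next let $g\in\mathcal P^2$ be vector valued, with $|g_r+\mathcal Lg|\le K(|g|+|\sigma||\nabla g|)+|f|$ on $[t,s]$. Then (3.9) and Gronwall's inequality give

$$
\sup_{[t,s]}\|g\|+\Big(\int_t^s\|\nabla g\|_\sigma^2dr\Big)^{1/2}\le K\Big(\|g(s)\|+\int_t^s\|f\|dr\Big).\tag{3.11}
$$

*Step 2. We estimate $w$ by $\Xi$.* On $(t_0,t_1)$, the equality $\mathscr F-\mathscr F^*=0$ reads

$$
\mathscr K^*w+\mathscr B^\top\nabla y+\mathscr D^\top(\nabla^2y+\Xi)\sigma=0.
$$

Hence

$$
\|w\|\le K\big(\|\nabla y\|+\|\nabla^2y\|_\sigma+\|\Xi\|_\sigma\big).\tag{3.12}
$$

By Lemma 3.2,

$$
y_r+\mathcal Ly+\tfrac12\mathscr K^*[w]+\tfrac12\Xi[\sigma]=0,\qquad y(t_1)=0.
$$

Integrating by parts in time increments shows that $\|\nabla y\|^2$ is absolutely continuous, with derivative $-2\int y_r\operatorname{div}(\rho\nabla y)\,dx$. The matrix $\mathscr K^*$ does not depend on $x$, so $|\nabla(\mathscr K^*[w])|\le K\gamma|w|$. Integrate that term by parts and use (3.10):

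$$
\begin{aligned}-\frac12\frac d{dr}\|\nabla y\|^2\le{}&-c\|\nabla^2y\|_\sigma^2+K\gamma^2\|\nabla y\|^2+K\gamma\|w\|\|\nabla y\|\\&+K\|\Xi\|_\sigma\big(\|\nabla^2y\|_\sigma+\gamma\|\nabla y\|\big).\end{aligned}
$$

Insert (3.12) and apply the inequalities of Young and Gronwall. This bounds $\sup_{[t,t_1]}\|\nabla y\|^2+\int_t^{t_1}\|\nabla^2y\|_\sigma^2$ by $K\int_t^{t_1}\|\Xi\|_\sigma^2$. Using (3.12) again,

$$
\mathcal W^2\le K\int_t^{t_1}\|\Xi\|_\sigma^2\,dr.\tag{3.13}
$$

*Step 3. We estimate $\Xi$ by $w$.* Write $\phi^*=Nx$ and $e:=\phi-\phi^*$. By (3.3),

$$
e_r+\mathcal Le+A^\top e+C^\top\nabla e\,\sigma+(\Lambda+N\mathscr B+C^\top N\mathscr D)w=0,
$$

and $e=0$ on $[t_1,T]$. Moreover $\chi-\chi^*=(0,w,e,\nabla e\,\sigma+N\mathscr Dw)$. Thus (3.11) gives

$$
\int_t^{t_1}\|\chi-\chi^*\|^2ds\le K\mathcal W^2,\qquad\chi=\chi^*\ \text{ on }(t_1,T].\tag{3.14}
$$

For fixed $s$ we have $\bar\chi^{*s}(r,x)=Z(s,r)x$ with $|Z(s,r)|\le K\gamma(s)$. The difference $g^s:=\bar\chi^s-\bar\chi^{*s}$ solves

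$$
g^s_r+\mathcal Lg^s=-Z\mathscr Bw,\qquad g^s(s)=(\chi-\chi^*)(s).
$$

By (3.11),

$$
\Big(\int_t^s\|\nabla g^s\|_\sigma^2dr\Big)^{1/2}\le K\big(\|(\chi-\chi^*)(s)\|+\gamma(s)\omega\mathcal W\big).\tag{3.15}
$$

The same quantity for $\bar X-\bar X^*$ on $[t,T]$ is at most $K\omega\mathcal W$, by the same argument.

All components of $\nabla\bar\chi^{*s}$ are bounded by $K\gamma(s)$. So are the first three components of $\nabla\bar\chi^s$. Since $M$ has no term quadratic in the fourth component, (3.4) implies

$$
|\Xi(r,x)|\le K\int_r^T\gamma(s)|\nabla g^s(r,x)|\,ds+K|\nabla(\bar X-\bar X^*)(r,x)|.
$$

Minkowski's inequality, (3.15) and (3.14) now give

$$
\Big(\int_t^{t_1}\|\Xi\|_\sigma^2dr\Big)^{1/2}\le K\int_t^{t_1}\gamma\|\chi-\chi^*\|ds+K\omega\mathcal W\le K\omega\mathcal W.
$$

With (3.13), this finishes the proof. ∎

*Proof of Theorem 2.2.* For (ii), let $\psi^*$ be the regular linear CLES and $\psi$ a balanced CLES. Let $t_1$ be the least time such that they agree on $(t_1,T]$. Theorem 2.1 and Lemma 3.3 force $t_1=0$.

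For (i), let $t_1$ be the least time such that $\psi$ is linear on $(t_1,T]$, and suppose $t_1>0$. On $[t_1,T]$ we have a solution of (2.6), and $H(t_1,0)=U_2(t_1)$. By regularity and the continuity of $H$,

$$
\mathscr R(t)+\mathscr D(t)^\top U\mathscr D(t)\ge\tfrac\delta2I
$$

for a.e. $t$ near $t_1$ and all symmetric $U$ near $U_2(t_1)$.

Solve the equality in (2.7) for $\Theta$ and substitute it into (2.6). The resulting ODE is bounded and measurable in $t$, and Lipschitz in the unknowns near their values at $t_1$. It therefore has a solution on some $[t_0,t_1]$. Extending $\Theta$ by zero to $[0,t_0)$ gives a strategy $\psi^*$ to which Lemma 3.3 applies. This contradicts the choice of $t_1$. ∎

*Proof of Corollary 2.1.* Put $\mathfrak q(X,u):=\mathbb E\{\int_t^T\ell^0(X,u)ds+\frac12G[X(T)]\}$, a nonnegative quadratic form. Then

$$
J=\mathfrak q(X-\mathbb EX,u-\mathbb Eu)+\int_t^T\ell(\mathbb EX,\mathbb Eu)ds+\tfrac12\mathscr G[\mathbb EX(T)].
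$$

Also $2\ell(x,u)\ge\delta|u+\mathscr R^{-1}\mathscr Sx|^2$. Gronwall's inequality for $\mathbb EX$ therefore gives

$$
\sup_{[t,T]}|\mathbb EX|^2+\int_t^T|\mathbb Eu|^2ds\le K(|x|^2+J).
$$

Let $X^0$ be the state for $J^0$ with the same $(x,u)$. The difference $X-X^0$ solves a linear SDE forced only by $\mathbb EX$ and $\mathbb Eu$, so $\sup_s\mathbb E|X-X^0|^2$ obeys the same bound. Writing

$$
(X^0,u)=(X-\mathbb EX,u-\mathbb Eu)+(\mathbb EX+X^0-X,\mathbb Eu),
$$

we obtain $0\le J^0\le K(|x|^2+J)$. Thus every linear strategy satisfies

$$
U_1\ge0,\qquad0\le U_2\le K(I+U_1),\tag{3.16}
$$

with $K$ independent of $\Theta$.

Consequently every linear CLES is regular. It solves the locally Lipschitz ODE obtained by eliminating $\Theta$ from (2.6) and (2.7), so there is at most one.

Along the maximal solution of this ODE, (3.16) holds and

$$
-\dot U_1=\{U_1\mathscr A\}+\mathscr C^\top U_2\mathscr C+\mathscr Q-\Theta^\top\mathscr K\Theta.
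$$

Hence $-\operatorname{tr}\dot U_1\le K(1+\operatorname{tr}U_1)$. This bounds $U_1$, then $U_2$ and $\Theta$, and then $U_3$. The solution is therefore global.

Finally, every strategy is balanced in case (a), and also in case (b) by homogeneity and compactness. Apply Theorem 2.2(ii). ∎

### IV. One stage of a cascade

We turn to Theorem 2.3. The letters $\varepsilon,w,f,g$ take new meanings from here on. Consider first $n=2$ and

$$
\begin{gathered}dX_1=c_1X_1\,dW,\qquad dX_2=c_0u\,ds+c_2X_2\,dW,\\J=\tfrac12\mathbb E\int_t^Tu^2ds+\operatorname{Cov}(X_1(T),X_2(T)).\end{gathered}\tag{3.17}
$$

Thus $G[x]=2x_1x_2$ and $\widetilde G=-G$. The functions $c_0,c_1,c_2$ will be smooth, with at most one of them nonzero at any time.

With subscripts denoting derivatives of $V$ and $h$, consider the system

$$
\begin{cases}V_t+\frac12c_1^2x_1^2V_{11}+\frac12c_2^2x_2^2V_{22}-\frac12c_0^2V_2^2+c_1^2x_1^2h_1=0,\\[2pt]h_t+\frac12c_1^2x_1^2h_{11}+\frac12c_2^2x_2^2h_{22}-c_0^2V_2(1+h_2)=0.\end{cases}\tag{3.18}
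$$

**Lemma 3.4.** *If $V,h\in C_b^\infty([0,T]\times\mathbb R^2)$ solve (3.18) and vanish at $T$, then $\psi=-c_0V_2$ is a regular CLES of (3.17) with value $V$.*

*Proof.* The second equation says that $(\partial_t+\mathcal L)(x_2+h)=0$. Thus $\bar X=(x_1,x_2+h)$. Since $M=0$ and $c_1c_2=0$, (3.4) gives $\frac12\Gamma[\sigma]=c_1^2x_1^2h_1$. The first equation is then (3.5), so $V=V^\psi$. Finally, $\mathscr F=\psi+c_0V_2=0$ and $\mathscr K=1$. ∎

We solve (3.18) backward in time, with functions that vanish outside the quadrant $x_1,x_2>0$. Alternating $c_0$ and $c_1$ will amplify a thin bump. The quadratic terms will then produce a bump that survives smoothing to a larger scale.

**Scales.** For small $\varepsilon$ put

$$
\alpha=\varepsilon,\qquad\beta=\varepsilon^5,\qquad\tau=\varepsilon^3,\qquad L=\alpha\tau/\beta=\varepsilon^{-1},\qquad\nu=\tau/\beta^2=\varepsilon^{-7}.
$$

The *$\varepsilon$-profile* of $(V,h)$ is

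$$
w(z)=(f,g)(z):=(V,\alpha h)(e^{\alpha z_1},e^{\beta z_2}),\qquad z\in\mathbb R^2.
$$

We write $\partial_i=\partial/\partial z_i$ and $\mathsf D:=e^{-\beta z_2}\partial_2=\beta\,\partial/\partial x_2$.

Fix an integer $p\ge2$. The notation $f=O(a)$ will mean

$$
|\partial^if(z)|\le K_i\,a\,e^{-\lambda|z|^2}\qquad\text{for every multi-index }i.
$$

Here $\lambda>0$ depends only on $p$, and $K_i$ only on $p$ and $i$. We always take $\varepsilon$ small in terms of $p$. With a smaller $\lambda$ if necessary, such bounds are preserved by differentiation, Gaussian convolution, bounded shifts, and multiplication by $e^{\pm\alpha z_1}$ or $e^{\pm\beta z_2}$. Also $\mathsf Df=\partial_2f+O(\beta a)$.

**Steps.** A *step* is a time interval on which exactly one coefficient is active, with compact support in the interior.

*A $c_2$-step* with $\int c_2^2=\beta^2$ replaces $w$ by $\mathbb Ew(z_1,z_2+Z-\beta/2)$, where $Z$ is standard normal.

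*In a $c_1$-step* with $\int c_1^2=\alpha^2$, both $h$ and $V+x_1h$ are annihilated by $\partial_t+\frac12c_1^2x_1^2\partial_{x_1}^2$. Put

$$
\mathsf G_\pm f:=\mathbb Ef(z_1+Z\pm\alpha/2,z_2),\qquad\mathsf Gf:=\mathbb Ef(z_1+Z,z_2).
$$

The weight $e^{\alpha Z-\alpha^2/2}$ shifts the mean of $Z$ by $\alpha$. So the step acts on profiles by

$$
\mathbf N(f,g)=\big(\mathsf G_-f+e^{\alpha z_1}\alpha^{-1}(\mathsf G_+-\mathsf G_-)g,\ \mathsf G_-g\big).
$$

The operator $\mathbf N$ commutes with $\mathsf D$. For $w=O(a)$,

$$
\mathbf Nw=(\mathsf Gf+\partial_1\mathsf Gg,\ \mathsf Gg)+O(\varepsilon a).\tag{3.19}
$$

*In a $c_0$-step* with $\int c_0^2=\tau$, use the backward time $s\in[0,1]$ given by $ds=-c_0^2dt/\tau$. With $g^\circ:=g+sL\mathsf Df$, system (3.18) becomes

$$
f_s=-\tfrac\nu2(\mathsf Df)^2,\qquad g^\circ_s=-\nu\,\mathsf Df\,\mathsf Dg^\circ.\tag{3.20}
$$

So the step acts by $\mathbf{SB}$, where $\mathbf B$ is the time-one map of (3.20) and $\mathbf S(f,g):=(f,g-L\mathsf Df)$.

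Suppose the initial profile is $w=(f,g)=O(a)$ with $\nu a\le\varepsilon$. The characteristics $x_2\mapsto x_2+s\tau V_2$ become

$$
\Psi_s(z)=\big(z_1,\ z_2+\beta^{-1}\log(1+s\beta\nu e^{-\beta z_2}\mathsf Df)\big)=z+O(\nu a).
$$

Thus $\Psi_s$ is a diffeomorphism, with inverse $z+O(\nu a)$. The solution of (3.20) is

$$
\big(f+\tfrac{s\nu}2(\mathsf Df)^2,\ g\big)\circ\Psi_s^{-1}=w+O(\nu a^2).
$$

Substituting this into the right side of (3.20) gives

$$
\mathbf Bw=w-\nu\big(\tfrac12(\mathsf Df)^2,\ \mathsf Df\,\mathsf Dg\big)+O(\nu^2a^3).\tag{3.21}
$$

**Stages.** Put $\varepsilon':=\varepsilon^{1/2}$, with corresponding $\alpha',\beta'$. A *$(p,\varepsilon)$-stage* consists of $2p+3$ steps, listed in backward order:

1. $p$ repetitions of a $c_0$-step followed by a $c_1$-step, at scale $\varepsilon$;
2. one more $c_0$-step at scale $\varepsilon$;
3. a $c_1$-step and a $c_2$-step at scale $\varepsilon'$.

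Let $\mathbf F$ send the incoming $\varepsilon$-profile to the outgoing $\varepsilon'$-profile.

**An invariant cone.** Let $\mathbb B$ be the space of holomorphic functions on $\{|\operatorname{Im}z_1|,|\operatorname{Im}z_2|<1\}$ that are real on $\mathbb R^2$ and have finite norm

$$
\|f\|_{\mathbb B}:=\sup e^{|\operatorname{Re}z|^2/4}|f(z)|.
$$

For pairs we add the norms. By Cauchy's estimates, $f=O(\|f\|_{\mathbb B})$. For $w=(f,g)$ put $\mu(w):=\|f\|_{L^2(\mathbb R^2)}$.

Let $\Phi$ be the standard Gaussian density on $\mathbb R^2$, and set

$$
\mathbf e(a_1,a_2):=(a_1\Phi+a_2\partial_1^2\Phi,\ a_2\partial_1\Phi).
$$

Since $\mu\circ\mathbf e$ is a norm on $\mathbb R^2$, there is an absolute constant $K_*$ with $\|\mathbf e\|_{\mathbb B}\le\frac12K_*\mu(\mathbf e)$. Define

$$
\mathfrak C:=\{w\in\mathbb B^2:\|w\|_{\mathbb B}\le K_*\mu(w)\}.
$$

For a compact interval $I$, the set $\{w\in\mathfrak C:\mu(w)\in I\}$ is compact in the Schwartz topology, by Montel's theorem and the uniform Gaussian bounds. We use that topology below. For functions of $x$ put

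$$
|V|_j:=\max_{|i|\le j}\sup_x\langle x\rangle^j|\partial_x^iV|.
$$

**Lemma 3.5.** *For each $p\ge2$ there are positive constants $\varepsilon(p)$, $K(p)$ and $K(p,j)$, $j\ge0$, with the following property. Let $\varepsilon\le\varepsilon(p)$, and let $w\in\mathfrak C$ satisfy*

$$
\varepsilon^{2p+6}\le\mu:=\mu(w)\le\varepsilon^{p+8}.
$$

*Then (3.18) has a smooth solution on the stage with incoming profile $w$, and*

$$
\mathbf Fw\in\mathfrak C,\qquad K(p)^{-1}\le\frac{\mu(\mathbf Fw)}{\varepsilon^{-2p-4}\mu^2}\le K(p),\tag{3.22}
$$

$$
|V(t)|_j+|h(t)|_j\le K(p,j)\,\varepsilon^{-p-7-5j}\mu\qquad\text{throughout the stage}.\tag{3.23}
$$

*The map $\mathbf F$ is continuous on this set of profiles.*

*Proof.* Put $a:=L^p\mu$. The two bounds on $\mu$ say precisely that

$$
\nu a\le\varepsilon,\qquad\mu\le\varepsilon\nu a^2.\tag{3.24}
$$

*Step 1. Amplification.* Let $w_j:=(\mathbf{NSB})^jw$ and $\bar w_j:=(\mathbf{NS})^jw$. Induction with (3.21) gives, for $j\le p$,

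$$
w_j,\bar w_j=O(L^j\mu),\qquad w_j-\bar w_j=O(\nu L^{2j-1}\mu^2).
$$

Indeed, $w_{j+1}-\bar w_{j+1}=\mathbf{NS}\big(w_j-\bar w_j+O(\nu L^{2j}\mu^2)\big)$, and $\mathbf{NS}$ costs one factor $L$.

For any $(\hat f,\hat g)=O(\hat a)$, (3.19) gives

$$
\mathbf{NS}(\hat f,\hat g)=-L(\partial_1\partial_2\mathsf G\hat f,\ \partial_2\mathsf G\hat f)+O(\hat a).
$$

Iterating, we get

$$
w_p=L^p(\partial_1Y,Y)+O(\varepsilon a),\qquad Y:=(-1)^p\partial_1^{p-1}\partial_2^p\mathsf G^pf.
$$

One more use of (3.21) yields

$$
\mathbf Bw_p=\bar w_p+w^\sharp+O(\varepsilon\nu a^2),\qquad w^\sharp:=-\tfrac\nu2L^{2p}\big((\partial_1\partial_2Y)^2,\ \partial_1((\partial_2Y)^2)\big).\tag{3.25}
$$

Put $a_1:=\int(\partial_1\partial_2Y)^2dz$ and $a_2:=\int(\partial_2Y)^2dz$. These are continuous functions of $w$, homogeneous of degree two. They are positive when $f\ne0$, because the Fourier multipliers involved are nonzero almost everywhere. Compactness of $\mathfrak C\cap\{\mu=1\}$ gives

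$$
K^{-1}\mu^2\le a_1,a_2\le K\mu^2.\tag{3.26}
$$

*Step 2. The change of scale.* Let $\mathbf T$ denote the last two steps, including the passage to $\varepsilon'$-profiles. Then $\mathbf Fw=\mathbf{TSB}w_p$. Put

$$
r_1:=\alpha/\alpha'=\varepsilon^{1/2},\qquad r_2:=\beta/\beta'=\varepsilon^{5/2}.
$$

The formulas for the steps give

$$
\mathbf T(\hat f,\hat g)=\varepsilon^3\int_{\mathbb R^2}\big(\hat f(z)\theta_0+r_1^{-1}\hat g(z)\theta_1,\ r_1^{-1}\hat g(z)\theta_0\big)\,dz.\tag{3.27}
$$

Here $\theta_l=\theta_l(\cdot,y)$ is evaluated at $y=(r_1z_1,r_2z_2)$, and

$$
\theta_0(z',y):=\Phi\big(z'-y-\tfrac12(\alpha',\beta')\big),\qquad\theta_1(z',y):=e^{\alpha'z_1'}\,\frac{\theta_0(z'+(\alpha',0),y)-\theta_0(z',y)}{\alpha'}.
$$

For real $z'$ we have $\frac14|z'|^2-\frac12|z'-y|^2\le-\frac18|z'|^2+\frac32|y|^2$. Together with the mean value theorem, this gives, for $l=0,1$,

$$
\|\partial_y^i\theta_l\|_{\mathbb B}\le K_ie^{2|y|^2},\qquad\|\partial_y^i\theta_l-(-\partial)^i\partial_1^l\Phi\|_{\mathbb B}\le K_i(\varepsilon^{1/2}+|y|)e^{2|y|^2}.\tag{3.28}
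$$

Since $|y|\le\varepsilon^{1/2}|z|$, the exponential factors are absorbed by the Gaussian decay of the profiles.

Now let $\hat w=O(\hat a)$ and $0\le j\le p+1$. In $\mathbf T(L\mathsf D)^j\hat w$, integrate by parts $j$ times in $z_2$. A derivative falling on $\theta_l$ gives a factor $r_2$, and one falling on $e^{-\beta z_2}$ gives $\beta\le r_2$. As $Lr_2=\varepsilon^{3/2}$,

$$
\|\mathbf T(L\mathsf D)^j\hat w\|_{\mathbb B}\le K\varepsilon^{5/2+3j/2}\hat a.\tag{3.29}
$$

*Step 3. The quadratic term dominates.* We apply $\mathbf{TS}$ to each term of (3.25).

Since $\mathbf N$ commutes with $\mathsf D$, we can write $\mathbf S\bar w_p=\sum_{j=0}^{p+1}(L\mathsf D)^jO(\mu)$. By (3.29) and (3.24),

$$
\|\mathbf{TS}\bar w_p\|_{\mathbb B}\le K\varepsilon^{5/2}\mu\le K\varepsilon^{7/2}\nu a^2.
$$

By (3.29), the last bound also holds for the image of the remainder $O(\varepsilon\nu a^2)$, and for $\mathbf{TS}w^\sharp-\mathbf Tw^\sharp$.

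It remains to compute $\mathbf Tw^\sharp$. The second component of $w^\sharp$ is a $z_1$-derivative. Integrating it by parts in (3.27) replaces $r_1^{-1}\theta_l$ by $-\partial_{y_1}\theta_l$. The second estimate in (3.28) then identifies the leading term, and altogether

$$
\big\|\mathbf Fw+\tfrac12\varepsilon^3\nu L^{2p}\,\mathbf e(a_1,a_2)\big\|_{\mathbb B}\le K\varepsilon^{7/2}\nu L^{2p}\mu^2.
$$

By (3.26), the relative error is at most $K\varepsilon^{1/2}$. The choice of $K_*$ gives $\mathbf Fw\in\mathfrak C$ for small $\varepsilon$. Since $\varepsilon^3\nu L^{2p}=\varepsilon^{-2p-4}$, (3.22) follows.

*Step 4. Bounds in the original variables.* During each $c_0$-step, endpoints included, the profile is $O(L^{p+1}\mu)$. Gaussian decay in $z$ implies that $V$ and $h$, extended by zero, are Schwartz functions of $x$ that vanish to infinite order on the axes. Each $x$-derivative costs at most $\varepsilon^{-5}$, and $h=g/\alpha$. So during these steps

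$$
|V|_j+|h|_j\le K\varepsilon^{-p-2-5j}\mu.
$$

During a $c_1$-step, $h$ and $V+x_1h$ are averaged over lognormal dilations of $x_1$ with logarithmic variance at most one. Their seminorms $|\cdot|_j$ grow by at most a constant factor. Hence $|V|_j+|h|_j$ is controlled by the incoming $|V|_{j+1}+|h|_{j+1}$. In the $c_2$-step no index is lost. Every $c_1$-step directly follows a $c_0$-step, so (3.23) holds.

Finally, each step is built from differentiation, multiplication, Gaussian convolution and composition with $\Psi_s^{-1}$. Under the uniform bounds above, these operations are continuous in the Schwartz topology. So $\mathbf F$ is continuous. ∎

### V. Proof of Theorem 2.3

*Step 1. The coefficients.* Let $\varepsilon_k:=\varepsilon_0^{2^k}$. Choose integers $q_k\to\infty$ with $q_0=8$ and $q_k-q_{k-1}\in\{0,1\}$, and put $p_k:=3q_k-2$. If $\varepsilon_0$ is small and $q_k$ increases slowly enough, then for all $k\ge1$,

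$$
\varepsilon_k\le\varepsilon(p_k),\qquad K(p_k)\le\varepsilon_{k-1}^{-1},\qquad K(p_k,j)\le\varepsilon_k^{-1}\quad(j\le q_k).\tag{3.30}
$$

Let $t_k:=Tk/(k+1)$. On $[t_{k-1},t_k]$ place a $(p_k,\varepsilon_k)$-stage with steps of equal length, and call its map $\mathbf F_k$. In each step, take the active coefficient to be a rescaled copy of one fixed smooth bump function.

The steps have length at least $ck^{-3}$, and each prescribed integral $\int c_i^2$ is at most $\varepsilon_k$. Hence all derivatives of the $c_i$ tend to zero at $T$, so $c_i\in C^\infty[0,T]$. Their supremum norms tend to zero with $\varepsilon_0$.

*Step 2. An infinite orbit.* Put

$$
I_k:=[\varepsilon_k^{4q_k+2},\varepsilon_k^{4q_k-2}],\qquad\mathfrak C_k:=\{w\in\mathfrak C:\mu(w)\in I_k\}.
$$

Since $q_k\ge8$, Lemma 3.5 applies on $\mathfrak C_k$ for $k\ge1$. At the endpoints $\mu=\varepsilon_k^{4q_k\pm2}$ of $I_k$,

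$$
\varepsilon_k^{-2p_k-4}\mu^2=\varepsilon_{k-1}^{4q_k\pm8}.
$$

By (3.22) and (3.30), $\mu(\mathbf F_kw)$ lies below $I_{k-1}$ when $\mu(w)$ is the lower endpoint of $I_k$. It lies above $I_{k-1}$ when $\mu(w)$ is the upper endpoint.

Call a continuous path in $\mathfrak C_k$ a *crossing* if $\mu$ runs along it from one endpoint of $I_k$ to the other. The image of a crossing under $\mathbf F_k$ stays in $\mathfrak C$, so it has a subpath that is a crossing of $\mathfrak C_{k-1}$. Suitable multiples of $\mathbf e(1,0)$ form a crossing of each $\mathfrak C_k$.

Fix $\mu_0\in I_0$. For every $N$ there are therefore $w^{(k)}\in\mathfrak C_k$, $0\le k\le N$, with

$$
\mathbf F_kw^{(k)}=w^{(k-1)},\qquad\mu(w^{(0)})=\mu_0.
$$

The sets $\mathfrak C_k$ are compact and the maps $\mathbf F_k$ are continuous. A diagonal argument gives an infinite sequence with the same properties.

*Step 3. The equilibria.* On stage $k$, take the solution whose $\varepsilon_k$-profile at $t_k$ is $w^{(k)}$. These solutions match at the junctions, near which all coefficients vanish. They form a smooth solution of (3.18) on $[0,T)$. By (3.23) and (3.30),

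$$
|V(t)|_j+|h(t)|_j\le\varepsilon_k^{q_k-8-5j},\qquad t\in[t_{k-1},t_k],\quad j\le q_k.
$$

Thus $(V,h)\to0$ in the Schwartz space as $t\uparrow T$. By (3.18), so do all its time derivatives.

Lemma 3.4 now gives a regular CLES $\psi=-c_0V_2\in C_b^\infty$. The $\varepsilon_0$-profile of $V(0,\cdot)$ has $L^2$ norm $\mu_0$. Different choices of $\mu_0\in I_0$ therefore give different values. The strategy $0$ has value $0$, so $\psi\ne0$. Being bounded, $\psi$ is not linear.

*Step 4. Dimension and positivity.* For $n>2$, add coordinates that stay constant and do not enter the cost. Then put $\pi(s):=2+T-s$. By Itô's formula for $\pi|X|^2$, the functional $J+\frac12\pi(t)|x|^2$ has the form (1.2) with

$$
Q=I-\pi C^\top C,\qquad S=-\pi B^\top,\qquad R=1,
$$

with $G$ replaced by $G+2I$, and with the same $\widetilde G$. For small $\varepsilon_0$, these weights satisfy the inequalities of the theorem.

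The added term does not depend on the control, so the CLESs are unchanged. The strategy $0$ is a CLES by Lemma 3.4, and it is the only linear one by Corollary 2.1. ∎

## 4. Concluding remarks

Under (H1) and (H2), the Riccati system of [14] produces exactly one equilibrium. Within the class (2.1), it is the only equilibrium of every such problem in state dimension $n$ if and only if $n=1$. In higher dimension, condition (2.8) rules out other equilibria, while smoothness and strict convexity do not.

The example in Theorem 2.3 has degenerate noise and coefficients that switch infinitely often near $T$. We do not know whether nonlinear equilibria can occur under (H2) when the coefficients are constant or analytic in time. Merely Lipschitz strategies and random coefficients are also not treated here.

## References

[1] T. Björk, M. Khapko and A. Murgoci, *On time-inconsistent stochastic control in continuous time,* Finance Stoch. 21 (2017) 331–360.

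[2] A. Cheskidov, M. Dai and S. Palasek, *Instantaneous Type I blow-up and non-uniqueness of smooth solutions of the Navier–Stokes equations,* arXiv:2511.09556.

[3] M. Christ, *Nonuniqueness of weak solutions of the nonlinear Schrödinger equation,* arXiv:math/0503366.

[4] M. P. Coiculescu and S. Palasek, *Non-uniqueness of smooth solutions of the Navier–Stokes equations from critical data,* arXiv:2503.14699.

[5] F. Colombini and G. Métivier, *Counterexamples to the well posedness of the Cauchy problem for hyperbolic systems,* Anal. PDE 8 (2015) 499–511.

[6] X. D. He and Z. L. Jiang, *On the equilibrium strategies for time-inconsistent problems in continuous time,* SIAM J. Control Optim. 59 (2021) 3860–3886.

[7] Y. Hu, H. Jin and X. Zhou, *Time-inconsistent stochastic linear-quadratic control: characterization and uniqueness of equilibrium,* SIAM J. Control Optim. 55 (2017) 1261–1279.

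[8] N. V. Krylov, Controlled Diffusion Processes, Springer-Verlag, New York, 1980.

[9] K. Lindensjö, *A regular equilibrium solves the extended HJB system,* Oper. Res. Lett. 47 (2019) 427–432.

[10] Q. Lü, B. Ma and H. Wang, *Global well-posedness of fully nonlinear equilibrium HJB equations,* arXiv:2612.24784.

[11] Q. Lü, B. Ma and H. Wang, *Well-posedness of degenerate equilibrium Hamilton–Jacobi–Bellman equations,* arXiv:2612.35173.

[12] H. Mei and C. Zhu, *Closed-loop equilibrium for time-inconsistent McKean–Vlasov controlled problem,* arXiv:2002.06952.

[13] H. Wang and J. Yong, *Mean-field stochastic linear-quadratic optimal controls: roles of expectation and conditional expectation operators,* arXiv:2507.16582.

[14] T. Wang, *On closed-loop equilibrium strategies for mean-field stochastic linear quadratic problems,* ESAIM: COCV 26 (2020) 41.

[15] J. Yong, *Linear-quadratic optimal control problems for mean-field stochastic differential equations — time-consistent solutions,* Trans. Amer. Math. Soc. 369 (2017) 5467–5523.
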